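# No Bad Local Maxima and Global Convergence of EM for Large Equal-Weight Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a mixture of equally weighted spherical Gaussians can have arbitrarily bad local maxima, and expectation maximization (EM) can converge to them. We show that over-parameterization removes the bad maxima for a nonparametric class of data in every dimension. Let the data have a density on a convex body of $\mathbb R^d$ whose logarithm is Lipschitz, and fit the means of $N$ Gaussians of small standard deviation $\delta$. If $N\delta^d\ge C\log(1/\delta)$, every local maximum has Kullback–Leibler divergence $O(\delta+(N\delta^d)^{-2})$ from the data. The number of components required for a small divergence is optimal up to the logarithm. For $N\ge\delta^{-d-1/2}$, the divergence is within a constant factor of that of the best mixture of width $\delta$, with any weights and any number of components. Unmodified EM attains these bounds from almost every initialization, both in population and with polynomially many samples. The conclusion fails for disconnected supports.

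## I. Introduction

Maximum likelihood for Gaussian mixtures is a nonconvex problem, usually approached with the EM algorithm [1]. In its most studied form the components have equal weights and a known spherical covariance, and only the means are learned. EM is then also called soft $k$-means. Srebro [2] asked whether the population likelihood of this model can have suboptimal local maxima. For two components, EM recovers the true mixture from a random start [3], [4]. With three or more, Jin et al. [5] constructed arbitrarily bad local maxima from widely separated clusters, and the structure of such maxima is described in [6]. This leaves open for which data, and with how many components, all local maxima are good.

The natural remedy is to fit more components. Over-parameterized gradient EM converges globally when the data are a single Gaussian [7] and, with learned weights, when they are a well-separated mixture [8]. Separation also underlies the earlier over-seeded variant of EM in [9]. On the real line, separation was recently removed for population EM with free weights and mixture data [10]. In higher dimension, we are not aware of a global guarantee for the means of a large mixture when the data have a general shape and no separated clusters.

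Models with many small components have been studied under other losses. Javanmard, Mondelli and Montanari [11] fit concave functions with narrow bumps under the squared loss. They prove convergence in the iterated limit $N\to\infty$, $\delta\to0$. Mérigot, Santambrogio and Sarrazin [12] bound the Wasserstein error of a Lloyd step started from distinct, well-spread points. Neither work concerns the likelihood, which has a specific difficulty. A mean interacts with all the data for which it is responsible, and this region can be large however small $\delta$ is.

We prove in Theorem 1 that all local maxima are nearly optimal once $N$ exceeds $\delta^{-d}$ by a logarithmic factor. The data need only have a convex support and a Lipschitz log-density, so they may be multimodal. The proof starts from one place where the means are crowded. There, stability confines their responsibilities to distances of order $\delta$ (Section III). The optimality conditions then force the ratio between model and data to be almost constant, and this spreads the crowding over the whole support (Section IV). Theorem 2 in Section V deduces the convergence of EM. Section VI gives lower bounds and a counterexample with disconnected support.

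## II. Problem Formulation

Let $p$ be a probability density on $\mathbb R^d$, $d\ge1$, satisfying the following condition.

**Assumption 1.** There is a compact convex set $\Omega$ with nonempty interior such that $p=0$ outside $\Omega$ and $\log p$ is Lipschitz on $\Omega$.

Any smooth positive density truncated to a convex body is an example. Unless stated otherwise, constants depend only on $d$, $\Omega$ and the Lipschitz constant of $\log p$. The positive constants $c$ and $C$ may change from line to line. In particular, $c\le p\le C$ on $\Omega$.

For a width $\delta\in(0,1/2]$ and means $\theta=(\theta_1,\dots,\theta_N)\in(\mathbb R^d)^N$, define the model and its log-likelihood by

$$
u_\theta(x)=\frac1N\sum_{i=1}^N\frac{e^{-|x-\theta_i|^2/(2\delta^2)}}{(2\pi\delta^2)^{d/2}},\qquad L(\theta)=\int p\log u_\theta . \tag{1}
$$

Maximizing $L$ is equivalent to minimizing $\mathrm{KL}(p\|u_\theta)$. We measure over-parameterization by

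$$M=N\delta^d,$$

which is proportional to the average number of means in a cube of side $\delta$ inside $\Omega$.

### A. Obstructions to global convergence

First-order stationarity does not imply a good fit for any $N$. The configuration with every $\theta_i$ at the mean of $p$ is a critical point, and its divergence is of order $\delta^{-2}$. Second-order stationarity is not enough without a hypothesis on the support, since means cannot cross a wide gap (Proposition 4). Even on a convex support, we must exclude configurations in which almost all means gather in a small set while a few cover the remainder.

One may also initialize the means at independent draws from $p$ and use the monotonicity of EM. The initial model is then a kernel density estimate, whose variance is of order $M^{-1}$. Our bound has $M^{-2}$ in its place and holds at every local maximum.

## III. Expectation Maximization

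### A. The iteration and its stable points

We suppress the dependence on $\theta$ and write

$$
z_i(x)=\frac{x-\theta_i}{\delta},\qquad S=\sum_i e^{-|z_i|^2/2},\qquad r_i=\frac{e^{-|z_i|^2/2}}{S},\qquad m_i=\int p\,r_i .
$$

Here $r_i$ is the responsibility of component $i$, and $S(x)=(2\pi)^{d/2}Mu_\theta(x)$ is a smoothed count of the means near $x$. For $\xi\in(\mathbb R^d)^N$, differentiation gives

$$
\nabla_iL=\frac1\delta\int p\,r_iz_i,
$$

$$
\delta^2\nabla^2L[\xi,\xi]=\int p\Big[\sum_ir_i(\xi_i\cdot z_i)^2-\Big(\sum_ir_i\,\xi_i\cdot z_i\Big)^2\Big]-\sum_im_i|\xi_i|^2 . \tag{2}
$$

EM is the iteration $\theta\mapsto F(\theta)$, where

$$
F_i(\theta)=\frac1{m_i}\int x\,p\,r_i\,dx=\theta_i+\frac{\delta^2}{m_i}\nabla_iL . \tag{3}
$$

By convexity, $F$ takes values in $\Omega^N$. Jensen's inequality with weights $r_i(x)$ gives the usual ascent property

$$
L(F(\theta))-L(\theta)\ge\frac1{2\delta^2}\sum_im_i|F_i(\theta)-\theta_i|^2 . \tag{4}
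$$

To accommodate sampling error later, we allow some slack in the optimality conditions.

**Definition 1.** A configuration $\theta\in\Omega^N$ is *nearly stable* if $|\nabla_iL|\le\delta m_i$ for all $i$ and $\nabla^2L[\xi,\xi]\le\sum_im_i|\xi_i|^2$ for all $\xi$.

Critical points lie in $\Omega^N$ by (3), so every local maximum is nearly stable. Until the end of Section IV, and in the corresponding appendices, $\theta$ is a nearly stable configuration.

The first condition implies $|F_i-\theta_i|\le\delta$. In the second, take $\xi_i=\alpha_i\mathbf e_l$ and sum over the coordinate vectors $\mathbf e_l$. By (2), every $\alpha\in\mathbb R^N$ satisfies

$$
\sum_i\alpha_i^2h_i\le\int p\,\Big|\sum_i\alpha_ir_iz_i\Big|^2,\qquad h_i:=\int p\,r_i\big(|z_i|^2-d-d\delta^2\big). \tag{5}
$$

This is a quantitative form of the splitting criterion of deterministic annealing [13], which says that coincident means separate when the variance of their data exceeds $\delta^2$.

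### B. Locality of the responsibilities

Let $N_i$ be the number of indices $j$, including $i$, with $|\theta_j-\theta_i|\le\delta$. Then

$$
S(x)\ge e^{-2}N_i\qquad\text{whenever }|x-\theta_i|\le\delta. \tag{6}
$$

Partition $\mathbb R^d$ into congruent cubes of diameter $\delta$, called *cells*. The sum of $1/N_i$ over the means in any cell is at most one. Summing over cells gives, for every $b>0$ and $x\in\mathbb R^d$,

$$
\sum_iN_i^{-1}e^{-b|z_i(x)|}\le C_b . \tag{7}
$$

The first lemma shows that a mean in a crowded area is responsible only for nearby data. The second shows that crowding cannot end abruptly.

**Lemma 1.** There are constants $T_0,a,C>0$ such that, if $S(F_i)\ge T_0$, then

$$r_i(x)\le \frac{C\,e^{-a|z_i(x)|}}{S(F_i)}\qquad\text{for all }x\in\Omega .$$

*Proof.* See Appendix A. ∎

**Lemma 2.** There are constants $A,C$ such that $N_j\le C(1+S(x))\,e^{A|z_j(x)|}$ for all $j$ and all $x\in\Omega$.

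*Proof.* See Appendix B. ∎

Define $\bar z=\sum_jr_jz_j=-\delta\nabla\log S$ and $q=\sum_jr_j|z_j|^2$. On $\Omega$, Jensen's inequality, Lemma 2 and (7) give

$$e^{q/4}\le S^{-1}\sum_je^{-|z_j|^2/4}\le C(1+1/S).$$

Therefore

$$
|\bar z|^2\le q\le C+4\log(1+1/S)\qquad\text{on }\Omega. \tag{8}
$$

In particular, $\max(\log S,0)$ is $C/\delta$-Lipschitz on $\Omega$.

We will work on scaled copies of the support. For $t\in(0,1]$ and $T\ge1$, a *$(t,T)$-region* is a set $U=x_0+t\Omega\subseteq\Omega$ on which $S\ge T$.

**Lemma 3.** There is a constant $T_1\geq 1$ such that, for every $(t,T)$-region $U$ with $T\ge T_1$ and every $x\in\Omega$:

1. If $\operatorname{dist}(\theta_i,U)\le\delta$, then $r_i(x)\le Ce^{-a|z_i(x)|}/\max(T,N_i)$.
2. If $x\in U$, then $r_i(x)\le Ce^{-a|z_i(x)|}/N_i$ for every $i$.
3. $|\bar z(x)|\le C(1+\operatorname{dist}(x,U)/\delta)$.

*Proof.* In the first case, $F_i\in\Omega$ is within $2\delta$ of $U$. The Lipschitz property above gives $S(F_i)\ge cT\ge T_0$ if $T_1$ is large. Now apply Lemma 1 and (6).

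In the second case $S(x)\ge1$, so Lemma 2 gives $r_i(x)\le CN_i^{-1}e^{A|z_i|-|z_i|^2/2}$, which implies the claim.

For the third, let $x'$ be the point of $U$ nearest to $x$ and put $w=(x-x')/\delta$. Jensen's inequality and (8) at $x'$ give

$$S(x)=S(x')\sum_jr_j(x')e^{-w\cdot z_j(x')-|w|^2/2}\ge e^{-C|w|-|w|^2/2}.$$

Substituting this in (8) at $x$ completes the proof. ∎

## IV. All Stable Points Are Nearly Optimal

Let $\psi=\log(u_\theta/p)$ on $\Omega$. We want to show that $\psi$ is almost constant. The second-order condition will control its variation over distances of order $\delta$. The first-order condition will extend this control to longer distances.

Until Theorem 1, fix a $(t,T)$-region $U$ with $t\ge\delta$ and $T\ge T_1$, and put $\rho(x)=\operatorname{dist}(x,\partial U)$. Convexity gives $|\{\rho\le s\}|\le Cs(t+s)^{d-1}$, where $|\cdot|$ also denotes volume. Hence

$$
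\int_{\mathbb R^d}e^{-b\rho/\delta}\le C_b\,\delta t^{d-1}\qquad(b>0). \tag{9}
$$

Applying (5) to a single mean in $U$ gives $h_i\le C\delta^d/T^2$. By moving several means together, we obtain the same bound for the sum over a whole cell.

**Lemma 4.** For every cell $Q$, $\ \sum_{i:\,\theta_i\in Q\cap U}h_i\le C\delta^d/T^2$.

*Proof.* See Appendix C. ∎

The sum of the $h_i$ is essentially a Dirichlet energy. Identities of this type also underlie entropy estimates for interacting particles [14], [15].

**Proposition 1.** $\displaystyle\int_U|\bar z|^2\le Ct^d\big(\delta/t+T^{-2}\big)$.

*Proof.* Let $I=\{i:\theta_i\in U\}$. The set $U$ meets at most $C(t/\delta)^d$ cells, so Lemma 3 gives $\sum_{i\in I}m_i\le C\delta^d\sum_{i\in I}N_i^{-1}\le Ct^d$. Summing Lemma 4 over these cells yields

$$
\sum_{i\in I}\int_\Omega p\,r_i(|z_i|^2-d)\le Ct^d(T^{-2}+\delta^2). \tag{10}
$$

Compare the left side with

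$$\int_Up\,(q-d)=\sum_{i=1}^N\int_Up\,r_i(|z_i|^2-d).$$

They differ only through pairs $(i,x)$ for which exactly one of $\theta_i$ and $x$ is in $U$. For such a pair, $|z_i(x)|\ge\rho(x)/\delta$, and $r_i(x)\le CN_i^{-1}e^{-a|z_i(x)|}$ by Lemma 3. By (7), these pairs contribute at most $Ce^{-a\rho(x)/(2\delta)}$ in absolute value at $x$. By (9), the two expressions differ by at most $C\delta t^{d-1}$.

Next, direct differentiation gives

$$q-d=\delta^2\,\frac{\Delta S}{S}=|\bar z|^2-\delta\operatorname{div}\bar z .$$

Since $p$ is Lipschitz and $|\bar z|\le C$ on $U$, the divergence theorem gives $|\int_Up\operatorname{div}\bar z|\le Ct^{d-1}$. Combining these estimates with (10) and $p\ge c$ proves the result. ∎

A Poincaré inequality would turn Proposition 1 into a variance bound for $\psi$, but it would lose a factor $(t/\delta)^2$. We avoid this loss by testing the first-order condition against a vector field, and then treating the responsibilities as Dirac masses. Replacing a narrow Gaussian kernel by a Dirac mass in an inner product is the device used to compare policy gradients in [16, Theorem 1]. Our kernel depends on the configuration, and its narrowness comes from Lemma 3.

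We need two classical facts, in which $H^1_0$ refers to the interior of $U$.

- **Hardy's inequality for convex domains** [17]. Every $v\in H^1_0$ satisfies $\|v/\rho\|_2\le2\|\nabla v\|_2$.
- **Bogovskii's theorem** [18, Section III.3]. Every $f\in L^2(U)$ with zero mean equals $\operatorname{div}\zeta$ for a vector field $\zeta\in H_0^1$ with $\|\nabla\zeta\|_2\le C\|f\|_2$. The constant is invariant under translations and dilations, so it depends only on $\Omega$. For $d=1$, $\zeta$ is an antiderivative.

Write $\psi_U$ for the Lebesgue average of $\psi$ over $U$.

**Proposition 2.** $\displaystyle\frac1{|U|}\int_U(\psi-\psi_U)^2\le C\big(\delta/t+T^{-2}\big)$.

*Proof.* On $\Omega$, the function $p\,r_i$ is a constant multiple of $e^{-|z_i|^2/2-\psi}$. Thus $\nabla(p\,r_i)=-p\,r_i(z_i/\delta+\nabla\psi)$. Integrating, with $\nu$ the outer normal, we obtain

$$
\int_\Omega p\,r_i\nabla\psi=-\nabla_iL-\int_{\partial\Omega}p\,r_i\,\nu . \tag{11}
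$$

Let $v$ be a smooth vector field with compact support in the interior of $U$. Let $v_i$ be its average over the ball $B(\theta_i,\delta)$, and put $\tilde v=\sum_ir_iv_i$. Taking the inner product of (11) with $v_i$ and summing gives

$$
\begin{aligned}
\int_Up\,v\cdot\nabla\psi={}&\int_Up\,(v-\tilde v)\cdot\nabla\psi-\int_{\Omega\setminus U}p\,\tilde v\cdot\nabla\psi\\
&-\int_{\partial\Omega}p\,\tilde v\cdot\nu-\sum_iv_i\cdot\nabla_iL .
\end{aligned}\tag{12}
$$

Set $G(w)=\delta^{-d}e^{-a|w|/\delta}$. For every $y$, the sum of $1/N_i$ over the means within $\delta$ of $y$ is at most $C$. Also, $v_i=0$ unless $\operatorname{dist}(\theta_i,U)\le\delta$. Parts 2 and 1 of Lemma 3 therefore give, respectively,

$$
|v(x)-\tilde v(x)|\le C\int G(x-y)\,|v(x)-v(y)|\,dy\qquad(x\in U), \tag{13}
$$

$$
\sum_ir_i(x)|v_i|\le C\int G(x-y)\,|v(y)|\,dy\qquad(x\in\Omega). \tag{14}
$$

We now bound the four terms on the right of (12).

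By (13) and Minkowski's inequality, $\|v-\tilde v\|_{L^2(U)}\le C\delta\|\nabla v\|_2$. Since $\delta\nabla\psi=-\bar z-\delta\nabla\log p$, the first term is at most

$$C\|\nabla v\|_2\big(\|\bar z\|_{L^2(U)}+\delta t^{d/2}\big)$$

in absolute value.

For the second and third terms, use (14) and integrate first in $x$. If $y\in U$ and $x\in(\Omega\setminus U)\cup\partial\Omega$, then $|x-y|\ge\rho(y)$. Lemma 3 gives $|\nabla\psi(x)|\le C\delta^{-1}(1+|x-y|/\delta)$ for almost every $x\in\Omega$. By convexity, the part of $\partial\Omega$ in a ball of radius $s$ has area at most $Cs^{d-1}$. Both terms are consequently bounded by

$$
C\int_U\frac{|v|}{\rho}\cdot\frac\rho\delta\,e^{-a\rho/(2\delta)}\le C\|\nabla v\|_2\,(\delta t^{d-1})^{1/2},
$$

where we used the Cauchy–Schwarz inequality, Hardy's inequality and (9).

By near stability and (14), the fourth term is bounded by

$$\delta\sum_im_i|v_i|\le C\delta\|v\|_1\le C\delta t^{d/2}\|\nabla v\|_2.$$

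Together with Proposition 1, these bounds give

$$
\Big|\int_Up\,v\cdot\nabla\psi\Big|\le C\|\nabla v\|_2\;t^{d/2}\big(\delta/t+T^{-2}\big)^{1/2}. \tag{15}
$$

Since $\psi$ is Lipschitz, (15) extends to all $v\in H_0^1$. Choose $\zeta$ by Bogovskii's theorem with $\operatorname{div}\zeta=\psi-\psi_U$, and take $v=\zeta/p$. Then $\|\nabla v\|_2\le C\|\psi-\psi_U\|_{L^2(U)}$, while the left side of (15) equals $\|\psi-\psi_U\|^2_{L^2(U)}$. This proves the proposition. ∎

Proposition 2 applies only where the means are already known to be crowded. Its conclusion, however, prevents $S$ from dropping much inside such a region. A continuity argument then covers the whole support.

**Theorem 1.** Under Assumption 1 there are constants $\delta_0,C_0,c,C>0$ with the following property. If $\delta\le\delta_0$ and $N\delta^d\ge C_0\log(1/\delta)$, then every nearly stable configuration, and in particular every local maximum of $L$, satisfies

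$$
c\le\frac{u_\theta}{p}\le C\ \text{ on }\Omega,\qquad\mathrm{KL}(p\|u_\theta)\le C\Big(\delta+\frac1{(N\delta^d)^2}\Big). \tag{16}
$$

*Proof.* Put $T=T_1+\log(1/\delta)$. We first show that the oscillation of $\log S$ on any $(t,T)$-region $U$ is at most a constant $C_1$.

By (8), both $\log S$ and $\psi$ are $C/\delta$-Lipschitz on $U$, which settles the case $t<\delta$. Otherwise, fix $x\in U$ and define

$$U_k=x+2^{-k}(U-x),\qquad0\le k\le K,$$

where $K$ is the largest integer with $2^{-K}t\ge\delta$. These sets are nested, and $U_k$ is a $(2^{-k}t,T)$-region. Since $|U_k|=2^d|U_{k+1}|$, Proposition 2 gives

$$|\psi_{U_{k+1}}-\psi_{U_k}|\le C\big((2^k\delta/t)^{1/2}+1/T\big)\qquad(k<K).$$

The sum over $k$ is bounded by a constant because $2^K\delta\le t$ and $K\le\log_2(1/\delta)$. The Lipschitz bound gives $|\psi(x)-\psi_{U_K}|\le C$. Thus $|\psi(x)-\psi_U|\le C$ for every $x\in U$. The claim follows because $\psi-\log S$ has bounded oscillation.

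The set $\Omega$ meets at most $C\delta^{-d}$ cells, so one of them contains at least $cM$ means. By (6), some $x^*\in\Omega$ has $S(x^*)\ge c_1M$. Choose $C_0$ so that $e^{-C_1}c_1M\ge2T$. Let $\mu(t)$ be the minimum of $S$ on $x^*+t(\Omega-x^*)$. This function is continuous on $[0,1]$ and $\mu(0)\ge2T$. By the claim,

$$\mu(t)\ge T\quad\Longrightarrow\quad\mu(t)\ge e^{-C_1}c_1M\ge2T .$$

Hence $\mu$ never takes a value in $[T,2T)$. It follows that $S\ge cM$ on all of $\Omega$, and that $\log S$ has oscillation at most $C_1$ there. Since $\int_\Omega S\le(2\pi)^{d/2}M$, we also have $S\le CM$ on $\Omega$. This proves the first part of (16).

Now $\Omega$ is a $(1,\mu(1))$-region, and Proposition 2 gives

$$
\int_\Omega(\psi-\psi_\Omega)^2\le C(\delta+M^{-2}). \tag{17}
$$

To fix the additive constant in $\psi$, we bound the mass of the model outside $\Omega$. By (6), $N_i\le CM$ for all $i$. For $x\notin\Omega$, (7) then gives

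$$u_\theta(x)\le C\sum_iN_i^{-1}e^{-|z_i(x)|^2/2}\le Ce^{-\operatorname{dist}(x,\Omega)/\delta}.$$

So $\int_\Omega u_\theta\ge1-C\delta$ by (9).

Finally, let $\kappa=\mathrm{KL}(p\|u_\theta)=-\int p\,\psi$. The function $\psi+\kappa$ is bounded by a constant and has mean zero under $p$. By (17), its second moment is at most $C(\delta+M^{-2})$. Using $e^s\le1+s+Cs^2$ on a bounded interval, we get

$$
1-C\delta\le\int_\Omega u_\theta=e^{-\kappa}\int p\,e^{\psi+\kappa}\le e^{-\kappa}\big(1+C(\delta+M^{-2})\big).
$$

Taking logarithms completes the proof for small $\delta_0$. ∎

Theorem 1 places no upper bound on $N$ and allows means to coincide. It implies that every critical point violating (16) is a strict saddle, meaning that its Hessian has a positive eigenvalue. We next show that EM avoids these points.

## V. Convergence Analysis of EM

Given independent samples $X_1,\dots,X_n$ from $p$, define $\hat L$ and sample EM by replacing $p$ with the empirical distribution. Formulas (2)–(4) remain valid after this replacement.

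For $\theta\in\Omega^N$, integrating $r_i\ge e^{-|z_i|^2/2}/N$ over $\theta_i+\delta(\Omega-\theta_i)$ shows that the population masses satisfy

$$
m_i\ge m_*:=c\,\delta^d/N. \tag{18}
$$

The slack in Definition 1 is therefore only polynomially small.

**Lemma 5.** Let $N\ge1/\delta$, $\beta\in(0,1)$ and $n\ge CN^3\delta^{-2d-10}\log(N/\beta)$. With probability at least $1-\beta$, every $\theta$ with $\nabla\hat L(\theta)=0$ and $\nabla^2\hat L(\theta)\preceq0$ is nearly stable.

*Proof.* See Appendix D. ∎

The avoidance of saddles follows the scheme of [19], [20]. Those arguments require a locally invertible iteration, whereas the Jacobian of EM can be singular. Theorem 1 will show that it is nonsingular almost everywhere, which suffices.

**Theorem 2.** Under the hypotheses of Theorem 1, for Lebesgue-almost every initialization in $(\mathbb R^d)^N$, the iterates of population EM converge to a configuration satisfying (16). If $n$ is as in Lemma 5, the same statement holds for sample EM with probability at least $1-\beta$ over the sample.

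*Proof.* We treat both cases together, writing $L$, $F$ and $m_i$ for the objects associated with the data distribution $P$ in use. In the sample case we work on the event of Lemma 5. We may also assume that the samples do not lie in a hyperplane, which holds almost surely. In both cases, every critical point with negative semidefinite Hessian satisfies (16).

*The iterates converge.* The maps $L$ and $F$ are real analytic, since $P$ has compact support. After one step the iterates lie in the compact set $\Omega^N$, where the $m_i$ are bounded away from zero. By (3) and (4), there is a $\sigma>0$, depending on the instance, such that

$$L(F(\theta))-L(\theta)\ge\sigma\,|\nabla L(\theta)|\,|F(\theta)-\theta|\qquad(\theta\in\Omega^N).$$

Moreover, $L(F(\theta))=L(\theta)$ implies $F(\theta)=\theta$. A bounded sequence satisfying these two conditions for an analytic function converges [21, Theorem 3.2]. The limit is a fixed point of $F$, hence a critical point of $L$.

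*Preimages of null sets are null.* At a fixed point, let $W=\operatorname{diag}(m_iI_d)$. The Jacobian there is $DF=I+\delta^2W^{-1}\nabla^2L$, which is self-adjoint for the inner product defined by $W$. By (2),

$$
\xi^\top W\,DF\,\xi=\int\Big[\sum_ir_i(\xi_i\cdot z_i)^2-\Big(\sum_ir_i\,\xi_i\cdot z_i\Big)^2\Big]dP\ge0. \tag{19}
$$

Equality forces the affine functions $x\mapsto\xi_i\cdot(x-\theta_i)$ to agree on the support of $P$, and hence everywhere. Then all $\xi_i$ are equal and $\xi_1\cdot\theta_i$ does not depend on $i$. So $DF$ is nonsingular at any fixed point whose means do not lie in a hyperplane.

By (4), a maximizer of $L$ on $\Omega^N$ is a global maximizer, so it is a fixed point satisfying (16). If its means lay in a hyperplane, some point of $\Omega$ would be at distance at least $c$ from all of them. At that point $u_\theta\le\delta^{-d}e^{-c^2/(2\delta^2)}$, contradicting (16) for small $\delta_0$.

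The analytic function $\det DF$ is therefore not identically zero, and its zero set is null. Off that set, $F$ is a local diffeomorphism. It follows that preimages of null sets under $F$ are null.

*Strict saddles attract a null set.* At a strict saddle $\theta^*$, the Jacobian has an eigenvalue greater than one. Let $\lambda$ be the smallest such eigenvalue. Using the norm defined by $W$, split the space orthogonally as $E_+\oplus E_-$. Here $E_+$ corresponds to the eigenvalues at least $\lambda$ and, by (19), $E_-$ to those in $[0,1]$. Choose an open ball $B$ around $\theta^*$ on which $F-DF(\theta^*)$ is $\eta$-Lipschitz, with $\eta=(\lambda-1)/5$.

Suppose that two distinct points of $B$ have a difference $w$ with $|w_+|\ge|w_-|$. The difference $w'$ of their images satisfies

$$|w'_+|\ge(\lambda-2\eta)|w_+|\ge(1+2\eta)|w_+|\ge|w'_-|.$$

The condition persists and $|w_+|$ grows geometrically, so the two orbits cannot both stay in $B$. The points whose orbits stay in $B$ thus form a Lipschitz graph over a subset of $E_-$, which is a null set.

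Countably many such balls cover all strict saddles. An orbit converging to a strict saddle eventually stays in one of them. Its initial point belongs to a countable union of iterated preimages of null sets, which is null. For every other initialization, the limit has negative semidefinite Hessian and satisfies (16). ∎

Theorem 2 gives no iteration count, and none can hold uniformly because an initialization may be arbitrarily close to a bad fixed point. Adding a standard curvature step gives a polynomial bound from every start.

**Corollary 1.** Under the hypotheses of Theorem 1, start anywhere and repeat the following round:

1. Take a population EM step, and stop if the result is nearly stable.
2. If a unit vector $\xi$ violates the Hessian condition of Definition 1, orient it so that $\xi\cdot\nabla L\ge0$ and move by $c\,\delta^6m_*\xi$.

For a sufficiently small constant $c$, this procedure stops at a configuration satisfying (16) within $CN^3\delta^{-3d-14}$ rounds.

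*Proof.* If the gradient condition fails and no curvature step is taken, the next EM step gains at least $\delta^4m_*/2$ by (4). Third derivatives of $L$ are at most $C\delta^{-6}$ within unit distance of $\Omega^N$ (Appendix D). By Taylor's formula, a curvature step therefore gains at least $c\,\delta^{12}m_*^3$. The oscillation of $L$ on $\Omega^N$ is at most $C\delta^{-2}$, and the bound follows from (18). ∎

## VI. Lower Bounds and a Counterexample

We first compare (16) with the best that any mixture of the same width can achieve.

**Proposition 3.** Let Assumption 1 hold and let $\delta$ be small enough. Let $u$ be any mixture of Gaussians with covariance $\delta^2I$, with arbitrary weights and means. Then $\mathrm{KL}(p\|u)\ge c\delta$. If $u$ has at most $c\delta^{-d}$ components, then $\mathrm{KL}(p\|u)\ge1/2$.

*Proof.* Fix a vector $w$ with $|w|=\delta$. Each component $\varphi$ satisfies $\varphi(x)^2=e\,\varphi(x+w)\varphi(x-w)$. The Cauchy–Schwarz inequality gives

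$$u(x)\le e^{1/2}\sqrt{u(x+w)\,u(x-w)} .$$

Let $E=\{x\in\Omega:x+w\notin\Omega\}$. Every chord of $\Omega$ parallel to $w$ and longer than $\delta$ meets $E$ in length $\delta$, so $|E|\ge c\delta$.

Put $H=|\sqrt u-\sqrt p|$. If $x\in E$ and $H\le\eta<\min_\Omega\sqrt p$ at $x$ and at $x\pm w$, then

$$\big(\min\nolimits_\Omega\sqrt p-\eta\big)^2\le e^{1/2}\eta\,\big(\max\nolimits_\Omega\sqrt p+\eta\big).$$

This is false for a small constant $\eta$. Hence $3\int H^2\ge\eta^2|E|$, and the first claim follows from $\mathrm{KL}(p\|u)\ge\int H^2$.

For the second claim, consider the union of the balls of radius $2\sqrt d\,\delta$ around the means. Its $u$-probability is at least $3/4$ by Markov's inequality. Its $p$-probability is at most $1/4$ if $c$ is small. Pinsker's inequality concludes the proof. ∎

Thus order $\delta^{-d}$ components are necessary for a small divergence, and Theorem 1 requires only one more logarithmic factor. For small $\delta$ and $N\ge\delta^{-d-1/2}$, every local maximum satisfies

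$$\mathrm{KL}(p\|u_\theta)\le C\inf_u\mathrm{KL}(p\|u),$$

where the infimum runs over all mixtures of width $\delta$.

The hypothesis on the support cannot simply be dropped. The next example uses the trapping mechanism of [5].

**Proposition 4.** Let $p$ be uniform on the union of the unit balls centered at $\pm10\,\mathbf e_1$. If $8\le N\le e^{100/\delta^2}$, then $L$ has a local maximum with $\mathrm{KL}(p\|u_\theta)\ge1/8$. The same bound holds along the entire EM trajectory for a nonempty open set of initializations.

*Proof.* Let $\Theta$ be the compact set in which $\theta_1$ is within distance $2$ of $-10\,\mathbf e_1$ and all other means are within distance $2$ of $10\,\mathbf e_1$. For $\theta\in\Theta$, each $r_i$ is at least $e^{-9/(2\delta^2)}/N$ on the nearer unit ball and at most $e^{-140/\delta^2}$ on the other. So $F_i$ is within $1+21e^{-35}<2$ of the nearer center, and $F$ maps $\Theta$ into its interior.

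By (4), a maximizer of $L$ on $\Theta$ is a fixed point. It is therefore interior, and so is a local maximum. Every $\theta\in\Theta$ assigns probability at most $1/N+1/64<1/4$ to the half-space $\{x_1<0\}$, while $p$ assigns it $1/2$. Pinsker's inequality gives the bound. ∎

These maxima are far from global. For even $N$, splitting the means equally between the balls and applying Theorem 1 to each gives divergence $O(\delta+M^{-2})$ under the hypotheses of that theorem on $N/2$ and $\delta$.

## VII. Conclusion

For data with a Lipschitz log-density on a convex body, an equal-weight Gaussian mixture has no bad local maxima once it has logarithmically more components than an accurate fit requires. EM reaches a nearly optimal fit from almost every initialization, in every dimension and without separation.

The result concerns fixed weights and a fixed small variance, and it does not cover data with unbounded support. Its constants depend on the dimension and on the data density, and we have not optimized the sample size. We do not know whether the logarithm in the threshold is necessary, or whether the term $(N\delta^d)^{-2}$ can be improved.

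## Appendix

### A. Proof of Lemma 1

We have $-\log r_i=\log\sum_je^{(|z_i|^2-|z_j|^2)/2}$. The exponents are affine in $x$, so this function is convex. Let $r^*=r_i(x^*)$ be the maximum of $r_i$ on $\Omega$, and put

$$f=\log(r^*/r_i),\qquad B=\{x\in\Omega:f(x)\le1\}.$$

The set $B$ is convex and has positive volume. By convexity of $f$,

$$
\{x\in\Omega:f(x)\le s\}\subseteq x^*+s(B-x^*)\qquad(s\ge1). \tag{20}
$$

Summing over level sets gives

$$
\int_\Omega(1+f)e^{-f}\le|B|\sum_{k\ge1}(1+k)e^{1-k}k^d\le C|B|,\qquad\int_\Omega e^{-f}\ge\frac{|B|}{e} . \tag{21}
$$

The point $F_i$ is the mean of the density proportional to $pe^{-f}$. Jensen's inequality, (21) and $c\le p\le C$ give $f(F_i)\le C$. This is a perturbed form of the comparison between the maximum of a log-concave function and its value at the centroid [22]. Consequently,

$$r^*\le Cr_i(F_i)\le C/S(F_i).$$

Choose $T_0$ so that $S(F_i)\ge T_0$ implies $r^*\le1/2$. Applying (5) to the single index $i$ gives $\int p\,r_i(1-r_i)|z_i|^2\le2d\,m_i$, and hence $\int p\,r_i|z_i|^2\le4d\,m_i$. By (21), it follows that $\int_B|z_i|^2\le C|B|$.

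Let $R=\max_B|z_i|$, attained at $y$. The subset $y+\frac14(B-y)$ of $B$ has volume $4^{-d}|B|$, and $|z_i|\ge R/2$ on it. Therefore $R\le C$. By (20), every $x\in\Omega$ satisfies

$$|z_i(x)|\le R+2R\max(1,f(x)).$$

Thus $f\ge a|z_i|-C$ for a constant $a>0$. Substituting in $r_i=r^*e^{-f}$ proves the lemma. ∎

### B. Proof of Lemma 2

Fix $x\in\Omega$ and let $i$ maximize $N_je^{-A|z_j(x)|}$ over $j$, with $A$ to be chosen. It suffices to show that $N_i\le C(1+S(x))$. Put $\ell=|z_i(x)|$. The bound is immediate if $N_i\le e^2T_0$. It also holds if $\ell\le2A$, because then $S(x)\ge N_ie^{-(2A+1)^2/2}$.

We show that the remaining case is impossible for large $A$. Define

$$\omega=z_i(x)/\ell,\qquad y=\theta_i+A\delta\omega,\qquad w_j=(\theta_j-\theta_i)/\delta .$$

The point $y$ lies on the segment from $\theta_i$ to $x$, so it belongs to $\Omega$. By (6), $S(F_i)\ge e^{-2}N_i\ge T_0$. Lemma 1 gives

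$$
\sum_je^{A\omega\cdot w_j-|w_j|^2/2}=\frac1{r_i(y)}\ge cN_ie^{aA}. \tag{22}
$$

On the other hand, concavity of the square root gives

$$|z_j(x)|=|\ell\omega-w_j|\le\ell-\omega\cdot w_j+\frac{|w_j|^2}{2\ell}.$$

By the choice of $i$ and $\ell>2A$, we obtain $N_j\le N_ie^{-A\omega\cdot w_j+|w_j|^2/4}$. The left side of (22) is therefore at most

$$N_i\sum_jN_j^{-1}e^{-|w_j|^2/4}\le CN_i,$$

by (7). Hence $ce^{aA}\le C$, with constants independent of $A$. This fails once $A$ is large enough. ∎

### C. Proof of Lemma 4

Order the means in $Q\cap U$ so that $h_{(1)}\ge h_{(2)}\ge\cdots$. It suffices to prove

$$
h_{(k)}\le C\delta^dT^{-2}k^{-2}. \tag{23}
$$

Let $k_0$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $d$. Applying (5) to one index and using Lemma 3 gives $h_{(1)}\le C\delta^dT^{-2}$. This proves (23) for $k\le k_0$.

For $k>k_0$, put $l=\lfloor((k-1)/k_0)^{1/d}\rfloor$, so that $k>k_0l^d$ and $l^d\ge ck$. Divide $Q$ into $l^d$ cubes of diameter $\delta/l$. One of them contains $k_0+1$ of the first $k$ means. Let $J$ be their index set. By a dimension count, there is a unit vector $\alpha$ supported on $J$ such that $\sum_j\alpha_j\pi(\theta_j)=0$ for every polynomial $\pi$ of degree less than $d$.

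Let $\Phi(z)=ze^{-|z|^2/2}$. Its derivatives of order $d$ are bounded by $C(1+|z|)^{d+1}e^{-|z|^2/2}$. Fix $x\in\Omega$. Any convex combination $z=\sum_{j\in J}b_jz_j(x)$ satisfies $|z|\le\min_J|z_j|+1$ and

$$|z|^2=\sum_jb_j|z_j|^2-\sum_jb_j|z_j-z|^2\ge\min_{j\in J}|z_j|^2-1 .$$

Expand $\Phi$ to order $d-1$ about one of the points $z_j(x)$, $j\in J$. The vector $\alpha$ annihilates the Taylor polynomial, and the bounds above control the remainder. After division by $S(x)$, we get

$$
\Big|\sum_{j\in J}\alpha_jr_jz_j\Big|\le Cl^{-d}\max_{j\in J}\,(1+|z_j|)^{d+1}r_j .
$$

By Lemma 3, $r_j\le CT^{-1}e^{-a|z_j|}$ on $\Omega$ for $j\in J$. The right side of (5) is thus at most $Cl^{-2d}\delta^dT^{-2}$. Its left side is at least $h_{(k)}$. This proves (23). ∎

### D. Proof of Lemma 5

The first three derivatives of the log-sum-exp function are bounded by absolute constants as multilinear forms for the maximum norm. Let $x\in\Omega$ and let $\theta$ be within unit distance of $\Omega^N$. The exponents $-|x-\theta_i|^2/(2\delta^2)$ have first and second derivatives bounded by $C\delta^{-2}$, and their third derivatives vanish. By the chain rule, the $j$-th derivative of $\theta\mapsto\log u_\theta(x)$ has operator norm at most $C\delta^{-2j}$ for $j=1,2,3$.

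Put $\tau=\delta m_*$. Take a net of $\Omega^N$ with mesh $c\tau\delta^6$ and a $1/4$-net of the unit sphere of $\mathbb R^{Nd}$. Since $N\ge1/\delta$, they can be chosen to form at most $\exp(CN\log N)$ pairs $(\theta,\xi)$. For each pair, Hoeffding's inequality shows that

$$|(\nabla\hat L-\nabla L)\cdot\xi|\le\tau/4\qquad\text{and}\qquad|(\nabla^2\hat L-\nabla^2L)[\xi,\xi]|\le\tau/4,$$

except with probability $4\exp(-cn\tau^2\delta^8)$. For the stated $n$, a union bound makes the total failure probability at most $\beta$.

Passing from the net to the whole sphere costs a factor of two. Passing to all $\theta\in\Omega^N$ adds at most $\tau/2$. So the gradients and Hessians of $\hat L$ and $L$ differ by at most $\tau$ in norm throughout $\Omega^N$.

A critical point of $\hat L$ is a fixed point of sample EM and hence lies in $\Omega^N$. If in addition $\nabla^2\hat L\preceq0$, then $|\nabla_iL|\le\tau\le\delta m_i$ and $\nabla^2L\preceq\tau I\preceq\operatorname{diag}(m_iI_d)$ by (18). The point is nearly stable. ∎
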